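# How much overkill? The round complexity of n-gram GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez-Melis, Garg and Kalai showed that a language model can be trained against an arbitrary distinguisher oracle in polynomially many rounds. Their generator grows by absorbing every distinguisher, whereas a GAN keeps its generator in a fixed family. We determine the cost of this restriction for n-gram models. Let the truth be a unigram model on sentences of $N$ words from a large vocabulary of size $V$. Reaching advantage $\epsilon$ with an n-gram generator takes $V^{\Theta(N^2\log V/\epsilon^2)}$ rounds against sentence distinguishers and $V^{\Theta(N\log V/\epsilon^2)}$ rounds against next-token distinguishers. We also find the exponent, up to a constant factor, when sentences are long relative to the vocabulary. The lower bound rests on an optimal family of small-bias equality tests. A second construction shows that every fixed architecture with $s$ bits of parameters needs $V^{\Omega(N)}/s$ rounds, even if it is told each advantage exactly.

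## 1 Introduction

Suppose that text comes from the simplest possible source: its words are drawn independently from an unknown distribution $\pi$. Maximum likelihood fits this source by counting words. An adversarial trainer instead proposes a model, receives a test that separates the model from the data, and tries again. Alvarez-Melis, Garg and Kalai [1] use this comparison to argue that GANs are a roundabout way to fit language models. They prove no lower bound on the cost of the adversarial route.

Their main theorem is an upper bound. Each distinguisher, however it was chosen, can be folded into the model so as to reduce log-loss, and training therefore ends after polynomially many rounds. However, the resulting model contains every distinguisher it has met. We ask whether the guarantee survives when the generator must stay in a family chosen in advance. It does not, even when that family contains the truth.

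### 1.1 Must the generator grow?

Sentences are elements of $[V]^N$, and logarithms are natural. A model $q$ specifies a next-token distribution at every prefix. In an *n-gram model*, this distribution depends only on the position and the preceding $n-1$ tokens. We write $Q_n$ for the family of these models. The truth is always a *unigram model* $p=\pi^N$.

Following [1], a *sentence distinguisher* $f$ and a *next-token distinguisher* $g$ take values in $[0,1]$ and have advantages

$$\alpha(f)=\mathrm E_q f-\mathrm E_p f,\qquad \beta(g)=\frac1N\sum_{j=1}^N \mathrm E_{x\sim p}\Big[\mathrm E_{y\sim q(\cdot\mid x_{<j})}\,g(x_{<j},y)-g(x_{\le j})\Big].$$

Fix one kind of distinguisher and a family $Q$. In each round, a *trainer* submits some $q\in Q$, and an oracle that knows $p$ replies with the full description of a distinguisher. The trainer wins once a reply has advantage below $\epsilon$. It may use randomness and unlimited computation, but it learns about $p$ only through the replies. Let $R(Q,\epsilon)$ be the fewest rounds in which some trainer wins with probability at least $1/2$, for every $\pi$ and every oracle.

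Lemmas 1 and 3 of [1], with $p$ in place of the sample, reduce log-loss by $\epsilon^2/2$ and $N\epsilon^2/2$ per round, respectively. The uniform model has log-loss $N\log V$. This gives the bounds for unrestricted generators in the table below.

**Tight bounds for n-gram generators.** Define

$$\Phi(M)=\begin{cases}M\log^2(eV/M)&\text{if }M\le V,\\ V\log(eM/V)&\text{if }M\ge V.\end{cases}$$

Scaling $M$ by a constant changes $\Phi(M)$ by at most a constant factor. Theorem 1 gives the last column.

| Distinguishers | Unrestricted generator [1] | n-gram generator |
|---|---|---|
| Sentence | $O(N\log V/\epsilon^2)$ | $\exp\Theta\big(\Phi(N^2/\epsilon^2)\big)$ |
| Next-token | $O(\log V/\epsilon^2)$ | $\exp\Theta\big(\Phi(\min\{N,V\}/\epsilon^2)\big)$ |

The upper bounds use only unigram generators. For large vocabularies, the lower bounds allow a context of half the sentence. Once $N\ge\epsilon\sqrt V$, training against sentence distinguishers takes $e^{\Omega(V)}$ rounds, which is exponential in the number of parameters of the truth.

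**Other architectures.** The boosting algorithm of [1] also reads the numerical advantage of each reply. Theorem 2 grants the trainer this information and allows any fixed architecture. The number of rounds remains exponential in $N$ unless the architecture is itself exponentially large.

**Contributions.** This paper provides:

- matching bounds on the logarithm of the round complexity of n-gram GANs, jointly in $N$, $V$ and $\epsilon$;
- optimal small-bias equality tests whose messages are i.i.d. tokens; and
- a proof that the growth of the model in [1] cannot be replaced by a fixed architecture of polynomial size.

**Organization.** Section 2 reviews earlier work, and Section 3 treats two-word sentences. Section 4 develops the lower bound. Section 5 gives the matching trainer and the main theorem. Section 6 covers general architectures, and Section 7 discusses the scope of the results.

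## 2 Related Work

**Training against distinguishers.** Bousquet, Livni and Moran [2] study the sentence game with an unrestricted generator. Their round bounds are governed by the dual Littlestone dimension, which here is at most $N\log_2V$. Cao and Vempala [3] extend the connection between log-loss and distinguishability to windows of several tokens, again by enlarging the model. To our knowledge, no superpolynomial round lower bound was known for n-gram generators.

**Obstacles for GANs.** Accurate discriminators can give vanishing gradients [4], and fooling small discriminators need not mean learning the distribution [5, 6]. Our lower bounds hold for every update rule, and they concern the time needed to fool the oracle at all.

**Proper learning.** Angluin [7] showed that restricting a learner's hypotheses can make equivalence queries nearly useless, because each reply eliminates few targets. Observation 1 is her counting principle in our setting. The random tags in Section 6 adapt an idea used by Kearns et al. [8] to show that generators are hard to learn.

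**Simultaneous messages.** Two parties with private randomness can let a referee test equality of $k$-bit strings using $\Theta(\sqrt k)$ bits [9, 10, 11]. The row-and-column test in Section 3 comes from this literature. Blais, Canonne and Gur [12] used the communication lower bound to study distribution testing. We need protocols whose messages are i.i.d. samples, with the optimal dependence on both the bias and the alphabet size.

**Pinning.** Conditioning on a few variables makes the others nearly independent [13, 14, 15]. Lemma 4 combines this standard argument with a count of histograms. Jain, Koehler and Risteski [16] showed that the related correlation-rounding bound is tight for binary spins.

## 3 Illustration: sentences with two words

All of our lower bounds use replies that are valid for nearly every possible truth.

**Observation 1.** *Let $\Pi$ be a finite set of word distributions. Suppose that each $q\in Q$ is assigned a default distinguisher and at most $d$ "exposed" members of $\Pi$. Suppose that the default has advantage at least $\epsilon$ whenever the truth $\pi\in\Pi$ is not exposed. Then $R(Q,\epsilon)\ge|\Pi|/(2d)$. If that advantage is the same for all unexposed $\pi$, the bound holds even when advantages are reported exactly.*

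*Proof.* The oracle returns the default unless the truth is exposed, in which case it returns an optimal distinguisher. Fix the trainer's coins and run it for $r$ rounds on default replies. This exposes at most $rd$ candidates. For any other truth, the real run is identical and the trainer has not won. A uniformly random truth therefore gives success probability at most $rd/|\Pi|$. ∎

This oracle has no memory, and it concedes only when no distinguisher has advantage $\epsilon$.

Now let $N=2$. By the Gilbert–Varshamov argument, there are $e^{\Lambda^2/8}$ binary $\Lambda\times\Lambda$ matrices, any two differing in at least a quarter of their entries. Each matrix defines a word distribution: choose $i$ uniformly and output $(i,\text{row }i,\text{column }i)$. The vocabulary has size $V=\Lambda4^\Lambda$.

Let $T(x_1,x_2)$ indicate that the row in $x_1$ and the column in $x_2$ agree where they cross. Here and below, a distribution in an argument of $T$ means that we average over that argument. Then $T(\pi,\pi)=1$, and $T(\pi',\pi)\le3/4$ for $\pi'\ne\pi$.

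Given a unigram generator $q=\nu^2$, let $\pi^*$ be a candidate maximizing $T(\cdot,\nu)$, and set

$$F(x_1,x_2)=T(x_1,\nu)-T(x_1,x_2)+T(\pi^*,x_2)-T(\pi^*,\nu).$$

The mean of $F$ under $q$ is zero. Under any candidate $\pi\ne\pi^*$, it is

$$\big[T(\pi,\nu)-T(\pi^*,\nu)\big]+\big[T(\pi^*,\pi)-T(\pi,\pi)\big]\le-\tfrac14.$$

Thus $\frac12+\frac F4$ has advantage at least $1/16$ for all candidates but one. A unigram GAN needs $V^{\Omega(\log V)}$ rounds on this problem, while boosting needs $O(\log V)$.

## 4 Lower bounds from equality tests

An *$(a,b,\gamma)$-code* consists of a finite set $\Pi$ of word distributions and a function $T:[V]^a\times[V]^b\to[0,1]$ such that

$$T(\pi,\pi)-T(\pi',\pi)\ge\gamma\qquad\text{for all distinct }\pi,\pi'\in\Pi.$$

A word distribution in an argument of $T$ stands for the appropriate number of independent draws.

Let $K(t)=\log\binom{V+t-1}{t}$ be the logarithm of the number of histograms of $t$ tokens. For $t\ge1$,

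$$K(t)\le\min\big\{t\log(e+eV/t),\ V\log(e+et/V)\big\}.\tag{1}$$

**Lemma 1.** *Let $1\le n\le N/2$ and $a,b\le\lceil N/4\rceil$. If $(\Pi,T)$ is an $(a,b,16\epsilon)$-code, then*

$$R(Q_n,\epsilon)\ge\tfrac14|\Pi|\,e^{-K(n-1)}$$

*for sentence distinguishers. If $b=1$, the same holds for next-token distinguishers.*

*Proof.* Put $\gamma=16\epsilon$. For any map $w\mapsto\pi_w$ from $[V]^{n-1}$ to $\Pi$,

$$\sum_{\pi\in\Pi}\Pr_{W\sim\pi^{n-1}}[\pi_W=\pi]\le\sum_w\max_{\pi\in\Pi}\pi^{n-1}(w)\le e^{K(n-1)}.\tag{2}$$

Indeed, strings with the same histogram share a maximizer, so together they contribute at most one.

*Sentence distinguishers.* Split the start of the sentence into consecutive pieces $A,W,B$ of lengths $a,n-1,b$. These fit because $2\lceil N/4\rceil+\lfloor N/2\rfloor-1\le N$. Under $q\in Q_n$, the law of $B$ given $(A,W)$ is a distribution $q_W$ that depends only on $W$. Let $\pi_w\in\Pi$ maximize $T(\cdot,q_w)$, and define

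$$F=T(A,q_W)-T(A,B)+T(\pi_W,B)-T(\pi_W,q_W)\in[-2,2].$$

Conditioning on $(A,W)$ shows that $\mathrm E_qF=0$. Under $\pi^N$ the three pieces are independent, so

$$\mathrm E[F\mid W]=\big[T(\pi,q_W)-T(\pi_W,q_W)\big]+\big[T(\pi_W,\pi)-T(\pi,\pi)\big]\le-\gamma\,\mathbf 1[\pi_W\ne\pi].$$

Take $\frac12+\frac F4$ as the default, and expose $\pi$ if $\Pr_\pi[\pi_W=\pi]>1/2$. Unexposed candidates give advantage at least $\gamma/8$. By (2), at most $2e^{K(n-1)}$ candidates are exposed.

*Next-token distinguishers.* There are at least $N/4$ positions $j\ge a+n$. At each, let $A=x_{\le a}$ and let $W_j$ be the preceding $n-1$ tokens, which are disjoint from $A$. Let $q_{j,w}$ be the next-token distribution in context $w$, and let $\pi_{j,w}$ maximize $T(\cdot,q_{j,w})$. Set

$$g(x_{<j},y)=\tfrac12+\tfrac12\big(T(\pi_{j,W_j},y)-T(A,y)\big),$$

with $g=1/2$ at earlier positions. By the same calculation, the $j$th summand in the definition of $\beta(g)$ is at least $\frac\gamma2\Pr_\pi[\pi_{j,W_j}\ne\pi]$.

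Expose $\pi$ if the average of $\Pr_\pi[\pi_{j,W_j}=\pi]$ over these positions exceeds $1/2$. Again at most $2e^{K(n-1)}$ candidates are exposed, and the others give advantage at least $\gamma/16$. Observation 1 completes both cases. ∎

It remains to construct large codes. Using many small matrices in the test of Section 3 gives $\log|\Pi|$ of order $ab\Lambda^2/\gamma$, since that test detects a rare exact overlap. The optimal order is $ab\Lambda^2/\gamma^2$. To reach it, we make every pair of tokens weakly informative.

**Lemma 2.** *Let $0<\delta\le\delta_0=2^{-32}$. Let $a,b,D,\Lambda$ be positive integers with $D4^\Lambda\le V$ and $k=D\Lambda\ge40$. There is an $(a,b,\gamma)$-code with*

$$|\Pi|\ge\delta^{-k/16},\qquad\gamma=\delta^{12}\min\big\{1,\sqrt{ab\Lambda/D}\big\}.$$

Appendix A contains the proof. We now choose the parameters.

**Lemma 3.** *There are absolute constants $c,\gamma_0,V_0>0$ with the following property. If $V\ge V_0$, $\gamma\le\gamma_0$, and either $ab\le V$ or $a=b$, then there is an $(a,b,\gamma)$-code with $\log|\Pi|\ge c\,\Phi(ab/\gamma^2)$.*

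*Proof.* Put $M=ab/\gamma^2$ and $\kappa=\delta_0^{24}$. We may assume $\gamma^{-2},V\ge40/\kappa$. Lemma 2 gives a gap of at least $\gamma$ provided that

$$\gamma^2\le\delta^{24}\quad\text{and}\quad D\le\delta^{24}M\Lambda.\tag{3}$$

*Case 1: $M\le V/\kappa$.* Take

$$\delta=\delta_0,\qquad D_0=\lfloor\kappa\min\{M,V\}\rfloor,\qquad\Lambda=\lfloor\log_8(V/D_0)\rfloor,\qquad D=D_0\Lambda.$$

Then (3) holds, $D4^\Lambda\le D_08^\Lambda\le V$, and $k=D_0\Lambda^2=\Omega(\Phi(M))$.

*Case 2: $M>V/\kappa$ and $ab\le V$.* Take $\Lambda=1$, $D=\lfloor V/4\rfloor$ and $\delta=(V/M)^{1/24}$. Then (3) holds, and $\log|\Pi|=\Omega(V\log(M/V))$.

*Case 3: $a=b>\sqrt V$.* Put $a_0=\lfloor\sqrt V\rfloor$, $r=\lfloor a/a_0\rfloor$ and $\gamma'=\min\{\gamma,r^{-1/3}\}$. Since $r/\gamma\le(\gamma')^{-4}$, we have $\Phi(M)=O(V\log(1/\gamma'))$. The first two cases supply an $(a_0,a_0,\gamma')$-code with $\log|\Pi|=\Omega(V\log(1/\gamma'))$. If $\gamma'=\gamma$, we ignore the extra tokens.

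Otherwise, retain at least a $\gamma'/3$ fraction of the code on which $T(\pi,\pi)$ lies in one interval $[\theta,\theta+\gamma'/2]$. For large $V_0$, this preserves the order of $\log|\Pi|$. Distinct retained candidates satisfy $T(\pi',\pi)\le\theta-\gamma'/2$. Average $T$ over $r$ disjoint pairs of blocks and threshold at $\theta-\gamma'/4$. By Hoeffding's inequality, each error probability is at most $e^{-r^{1/3}/8}\le1/4$. The new gap is at least $1/2$. ∎

## 5 A matching trainer

An unrestricted trainer can propose the mixture of all candidates still consistent with the replies. A unigram trainer must find a portion of that mixture that is nearly i.i.d. The next lemma bounds how small this portion has to be.

**Lemma 4.** *Let $\mu$ be a finitely supported distribution over word distributions, and let $t\ge1$ be an integer. There is a distribution $\mu'\le3e^{K(2t)}\mu$ such that $\bar p=\mathrm E_{\pi\sim\mu'}\pi^N$ and $\nu=\mathrm E_{\pi\sim\mu'}\pi$ satisfy*

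$$D_{\rm KL}(\bar p\,\|\,\nu^N)\le3N^2K(t)/t^2.$$

*Proof.* Draw $\pi\sim\mu$, and then draw $X_1,X_2,\ldots$ independently from $\pi$. Let

$$i_s=I(\pi;X_{s+1}\mid X_{\le s})=H(X_{s+1}\mid X_{\le s})-H(X_1\mid\pi).$$

These numbers are nonnegative, and they are nonincreasing by exchangeability. The histogram is a sufficient statistic, so $t\,i_t\le I(\pi;X_{\le t})\le K(t)$.

Let $\mu'$ be the posterior given the histogram of $X_{\le s}$. The divergence equals $NH(\nu)-H(\bar p)$, so its expectation is

$$\sum_{j=0}^{N-1}(i_s-i_{s+j})\le N(i_s-i_{s+N}).$$

Moreover,

$$\sum_{s=t}^{2t-1}(i_s-i_{s+N})=\sum_{j=0}^{N-1}(i_{t+j}-i_{2t+j})\le Ni_t.$$

Hence some $s<2t$ gives expected divergence at most $N^2K(t)/t^2$. The divergence exceeds three times this bound with probability at most $1/3$. Histograms of probability below $e^{-K(2t)}/3$ also have total probability at most $1/3$. Choose a histogram outside both events and apply Bayes' rule. ∎

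> **Algorithm 1: Pin and eliminate.**
> **Input:** threshold $\epsilon$ and integer $t$.
>
> Let $\mathcal L$ be an $\epsilon/(8N)$-net of word distributions in total variation, with $|\mathcal L|\le(12N/\epsilon)^V$. Repeat until the game is won:
> 1. Apply Lemma 4 to the uniform distribution on $\mathcal L$, and submit $\nu^N$.
> 2. Delete each $\pi'\in\mathcal L$ under which the reply would have advantage below $3\epsilon/4$.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $1\le n\le\min\{N/2,\epsilon_0V\}$. Set $M=N^2/\epsilon^2$ for sentence distinguishers and $M=\min\{N,V\}/\epsilon^2$ for next-token distinguishers. Then*

$$\log R(Q_n,\epsilon)=\Theta(\Phi(M)),$$

*with absolute implied constants. The upper bound is attained by a deterministic trainer that submits only unigram models.*

*Proof. Lower bound.* Take $a=b=\lceil N/4\rceil$ for sentence distinguishers. Take $a=\min\{\lceil N/4\rceil,V\}$ and $b=1$ for next-token distinguishers. The hypotheses force $V\ge1/\epsilon_0$. For small $\epsilon_0$, Lemma 3 therefore gives an $(a,b,16\epsilon)$-code with $\log|\Pi|\ge c'\Phi(M)$, where $c'$ does not depend on $\epsilon_0$.

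Put $M'=\min\{M,V\}$. Since $n\le\epsilon_0M'$, inequality (1) gives

$$K(n-1)\le\epsilon_0M'\log\frac{2eV}{\epsilon_0M'}\le\epsilon_0\log(2e/\epsilon_0)\,\Phi(M).$$

Also $\Phi(M)\ge M'\ge1/\epsilon_0$. For small $\epsilon_0$, Lemma 1 yields $\log R\ge c'\Phi(M)/2$.

*Upper bound.* For next-token distinguishers with $N>V$, enumerate an $\epsilon/2$-net of word distributions in total variation. The point nearest the truth wins, and the net has at most $(3/\epsilon)^V=e^{O(\Phi(M))}$ points.

In all other cases, run Algorithm 1. Take $t=\lceil12M\log(eV/M)\rceil$ if $M\le V$, and $t=\lceil12M\rceil$ otherwise. By (1),

$$t^2\ge6MK(t),\qquad K(2t)=O(\Phi(M)).$$

Replacing the truth by its nearest net point changes the sentence distribution by at most $\epsilon/8$ in total variation. This changes either kind of advantage by at most $\epsilon/4$. That net point therefore survives every round that the trainer loses.

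Both advantages are linear in $p$, so the average advantage of a reply over $\mu'$ equals its advantage under $\bar p$. Write $\Delta=D_{\rm KL}(\bar p\|\nu^N)\le N^2/(2M)$. Pinsker's inequality bounds the sentence advantage under $\bar p$ by $\sqrt{\Delta/2}$. Together with the chain rule and Jensen's inequality, it bounds the next-token advantage by $\sqrt{\Delta/(2N)}$. For the corresponding $M$, each bound is at most $\epsilon/2$.

Let $\lambda$ be the $\mu'$-mass of the deleted points. Advantages are at least $-1$, so $(1-\lambda)\frac{3\epsilon}4-\lambda\le\frac\epsilon2$, and hence $\lambda\ge\epsilon/8$. Each losing round thus deletes at least an $\epsilon e^{-K(2t)}/24$ fraction of $\mathcal L$. Since $\mathcal L$ never becomes empty, the number of rounds is at most

$$1+24\,\epsilon^{-1}e^{K(2t)}\,V\log(12N/\epsilon).$$

This is $e^{O(\Phi(M))}$, because $N/\epsilon\le M$ and $\log(MV)=O(\Phi(M))$. ∎

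The obstacle persists when the distinguishers are almost perfect.

**Corollary 1.** *Let $V\ge1/\epsilon_0$, let $\epsilon,\eta\in(0,1/2]$, and let $N\ge C\log(1/\eta)$ for a large absolute constant $C$. A unigram trainer needs $\exp\Omega\big(\Phi(N^2/\log^2(1/\eta))\big)$ rounds against sentence distinguishers, even if every reply has advantage within $\eta$ of the optimum.*

*Proof.* Take $r=\lceil2\epsilon_0^{-2}\log(2/\eta)\rceil$ disjoint blocks of length $\lfloor N/r\rfloor\ge2$. Let $f$ be the default from the lower bound for this length and threshold $\epsilon_0$. The blocks are i.i.d. under both $p$ and $q$. Output one when the average of $f$ over the blocks exceeds $\mathrm E_qf-\epsilon_0/2$. For an unexposed truth, Hoeffding's inequality bounds each error probability by $\eta/2$. This new default has advantage at least $1-\eta$, and Observation 1 applies. ∎

## 6 General architectures and exact feedback

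A neural generator need not have the conditional independence used in Lemma 1. We now assume only that it has a bounded number of parameter bits. We also report every advantage exactly.

**Theorem 2.** *Let $V$ be sufficiently large, $2\le N\le V^{1/5}$ and $0<\epsilon\le1/40$. Suppose that each reply comes with its exact advantage. For either kind of distinguisher:*

1. *Every family of at most $2^s$ models, for an integer $s\ge1$, needs at least $V^{N/8}/(2s)$ rounds.*
2. *The family of all unigram models needs at least $V^{N/8}/2$ rounds, and $V^N$ rounds suffice.*

*Proof. Candidates.* Let $m$ be the largest power of two with $2m^2\le V$, and let $\mathbb F$ be the field of size $m$. Regard $\mathbb F\times\mathbb F\times\{0,1\}$ as part of the vocabulary. Put $h=\lfloor N/2\rfloor$.

Give each polynomial $P$ over $\mathbb F$ of degree below $h$ a uniformly random table $e_P:\mathbb F\to\{0,1\}$. Choose these tables $(s+1)$-wise independently. Let $\pi_P$ be uniform on the tokens $(u,P(u),e_P(u))$. There are $m^h$ candidates, and $V^{N/8}\le m^h\le V^N$.

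*Exposure.* Say that $q$ exposes $P$ if some next-token distribution of $q$ has total variation distance below $1/8$ from $\pi_P$. Fix $P$ and one next-token distribution. Any two tables that meet this condition differ in fewer than $m/4$ places. By Hoeffding's inequality, a random table meets it with probability at most $e^{-m/8}$.

There are at most $V^N$ prefixes. A fixed model therefore exposes more than $s$ polynomials with probability at most

$$\big(V^{2N}e^{-m/8}\big)^{s+1}\le2^{-s-1}.$$

By a union bound, we can fix tables for which every model in the family exposes at most $s$ polynomials. A unigram model exposes at most one for any tables, since distinct candidates have distance at least $1-h/m\ge1/4$.

*Defaults.* Call a prefix $w$ *good* if it has length at least $h$, its first $h$ tokens are triples with distinct first coordinates, and their interpolating polynomial $P$ is unexposed. For such a prefix, let

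$$E=\{y:q(y\mid w)>\pi_P(y)\},\qquad\Delta=q(E\mid w)-\pi_P(E)\ge\tfrac18,$$

and define

$$g(w,y)=\frac12+\frac{\mathbf 1_E(y)-\pi_P(E)}{16\Delta}\in[0,1].$$

Its mean is $1/2$ under $\pi_P$ and $9/16$ under $q(\cdot\mid w)$. At every other prefix, set $g=1$.

Let $\zeta\le h^2/(2m)\le1/32$ be the probability of a collision among $h$ uniform field elements. For every unexposed truth,

$$\beta(g)=\frac{N-h}{N}\cdot\frac{1-\zeta}{16}\ge\frac1{40}.$$

The sentence distinguisher $f(x)=g(x_{\le h},x_{h+1})$ satisfies $\mathrm E_qf\ge9/16$ and $\mathrm E_pf=(1+\zeta)/2$, so its advantage also exceeds $1/40$. Neither advantage depends on which unexposed candidate is the truth. Observation 1 gives both lower bounds.

*Upper bound.* Unigram sentence distributions lie in an affine space of dimension less than $V^N$. Each reported advantage gives a linear equation in $p$. Submit any unigram model that satisfies all earlier equations; the truth is one such model. Every distinguisher would have advantage zero if the submission were the truth. In a losing round, the new equation therefore excludes the submission and reduces the dimension of the solution space. There are fewer than $V^N$ such rounds. ∎

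These defaults are efficient for autoregressive generators. The tables can be taken to be values of a random polynomial of degree at most $s$ over the field of size $2^m$. Evaluating $g$ then takes one call for a next-token distribution of $q$ and $\mathrm{poly}(s,V)$ further operations.

## 7 Discussion and conclusions

The reduction in [1] tolerates an arbitrary oracle because its model can absorb whatever the oracle returns. A fixed generator loses that guarantee, even on data that maximum likelihood fits by counting. For n-gram generators, Theorem 1 determines the resulting cost up to a constant in the exponent. Together with Lemma 1, it also shows that the codes used in its proof have optimal log-size up to a constant factor.

These are worst-case results, and we have not optimized their constants. The advantages are population quantities, and the trainer does not read the corpus. The lower bounds do not cover oracles that must be exactly optimal or that may only compare word frequencies. The upper bounds count rounds rather than running time. It would be useful to know which natural restrictions on the oracle restore polynomial convergence.

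## Broader Impact

This work is theoretical. It supports using likelihood directly when the data and the model permit it. It also shows that a highly accurate discriminator can carry almost no information for training. It does not predict that any particular adversarial system will fail.

## A Proof of Lemma 2

The test will be a clipped random bilinear form. Its signal can be far smaller than its standard deviation, so the main task is to show that clipping preserves the signal for exponentially many pairs of distributions at once.

We use three standard facts.

- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda u$ with probability at most $e^{-u^2/2}$.
- A real Lipschitz function on a subset of Euclidean space extends to the whole space with the same constant.
- A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(\sqrt{2\pi e}\,r)^k$.

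**Word distributions.** Divide $k$ coordinates into $D$ blocks of size $\Lambda$. For $z,y\in[-1,1]^k$, a token from $\pi_{z,y}$ is a triple $(i,\xi,\xi')$. Here $i$ is a uniform block, and $\xi,\xi'\in\{\pm1\}^\Lambda$ consist of independent signs whose means are the $i$th blocks of $z$ and $y$. This uses $D4^\Lambda$ tokens.

Given a list $A$ of $a$ tokens, place each vector $\sqrt{D/\Lambda}\,\xi$ in its block of $\mathbb R^k$, with zeros elsewhere. Let $X$ be the average of these vectors. Define $Y$ in the same way from the vectors $\xi'$ in a list $B$ of $b$ tokens. Any unused vocabulary item is mapped to zero.

Suppose that $A$ has first parameter $z$ and, independently, $B$ has second parameter $y$. The law of $(X,Y)$ depends only on $(z,y)$, and

$$\mathrm EX=z/\sqrt k,\qquad\mathrm E\|X\|^2\le1+D/a,\qquad\mathrm E\langle X,v\rangle^2\le\|v\|^2\ \text{ for all }v.$$

The second relation holds because each token's vector has squared norm $D$. The third follows from Cauchy–Schwarz within each block, and then from Jensen's inequality for the average. The analogous relations hold for $Y$. Applying the third to $X$ and then to $Y$ gives, for every matrix $H$,

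$$\mathrm E(X^\top HY)^2\le\mathrm E\|HY\|^2\le\|H\|_F^2.\tag{4}$$

**The test.** Let $G$ be a $k\times k$ matrix of independent standard Gaussians. Set

$$\tau=\sqrt{(1+D/a)(1+D/b)},\qquad u=\sqrt k/\delta,\qquad L=(\tau+u)/\delta^6.$$

Let $\psi$ clip a real number to $[-L,L]$. Define

$$S=X^\top GY,\qquad T(A,B)=\frac12+\frac{\psi(S)}{2L}.$$

Unmarked expectations below are over the tokens, with $G$ fixed.

**The clipping error.** Fix $(z,y)$. By (4), the seminorm $\sigma(G)=(\mathrm ES^2)^{1/2}$ is 1-Lipschitz. Also $\mathrm E_G\sigma(G)^2=\mathrm E\|X\|^2\,\mathrm E\|Y\|^2\le\tau^2$. The symmetric convex set $\mathcal C=\{G:\sigma(G)\le\tau+u\}$ therefore has probability at least $1-e^{-u^2/2}$.

The function $\rho(G)=\mathrm E[S-\psi(S)]$ is odd and piecewise linear. Along a segment in $\mathcal C$ with direction $H$, its derivative almost everywhere has absolute value

$$\big|\mathrm E\big[\mathbf 1\{|S|>L\}\,X^\top HY\big]\big|\le\Pr[|S|>L]^{1/2}\,\|H\|_F\le\delta^6\|H\|_F.$$

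Here we used Cauchy–Schwarz, (4), and Markov's inequality for $S^2$. Thus $\rho$ is $\delta^6$-Lipschitz on $\mathcal C$.

Extend $\rho|_{\mathcal C}$ to all matrices with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $\rho$ on $\mathcal C$ and has Gaussian mean zero. Consequently,

$$\big|\mathrm E\psi(S)-z^\top Gy/k\big|\le\delta^6u=\delta^5\sqrt k,\tag{5}$$

except with probability at most $3e^{-u^2/2}\le3\delta^{8k}$.

**Choosing $G$.** By the volume bound, there is a set $Z_0\subset[-1,1]^k$ of $\lfloor\delta^{-k/4}\rfloor$ points with pairwise distances at least $\delta\sqrt k$. Let $\mathcal Y\subset[-1,1]^k$ be a $\delta^5$-net in $\ell_\infty$ with at most $\delta^{-6k}$ points. Both sets are fixed before $G$ is drawn. Write $v_z=G^\top z/\sqrt k$, and consider three events.

1. *Inequality (5) holds throughout $Z_0\times\mathcal Y$.* This fails with probability at most $3\delta^k$.

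2. *Distinct $z,z'\in Z_0$ satisfy $\|v_z-v_{z'}\|\ge\delta^2\sqrt k$.* Each difference is an isotropic Gaussian with coordinate variance at least $\delta^2$. Its density is at most $(\sqrt{2\pi}\,\delta)^{-k}$, so a given pair fails with probability at most $(2\delta)^k$. The event fails with probability at most $(2\sqrt\delta)^k$.

3. *At least a $2^{-k-1}$ fraction of $z\in Z_0$ have $v_z\in[-1,1]^k$.* Each $v_z$ has independent centered Gaussian coordinates of variance at most one. The expected fraction is thus at least $2^{-k}$, and the event has probability at least $2^{-k-1}$.

Since $3\delta^k+(2\sqrt\delta)^k<2^{-k-1}$, we can fix $G$ satisfying all three.

**The code.** Sort the points from the third event by $\|v_z\|^2$ into $\lceil\delta^{-5}\rceil$ intervals of length at most $\delta^5k$. The largest class $Z$ satisfies

$$|Z|\ge\delta^{5-k/4}\,2^{-k-3}\ge\delta^{-k/16},$$

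using $k\ge40$ and $\delta\le2^{-32}$. For $z\in Z$, choose $y_z\in\mathcal Y$ within $\delta^5$ of $v_z$ in $\ell_\infty$, and put $\pi_z=\pi_{z,y_z}$.

For distinct $z,z'\in Z$,

$$\begin{aligned}\langle v_z-v_{z'},y_z\rangle&\ge\tfrac12\|v_z-v_{z'}\|^2+\tfrac12\big(\|v_z\|^2-\|v_{z'}\|^2\big)-2\delta^5k\\&\ge\big(\tfrac12\delta^4-\tfrac52\delta^5\big)k.\end{aligned}$$

We have $z^\top Gy/k=\langle v_z,y\rangle/\sqrt k$. Applying (5) to $(z,y_z)$ and $(z',y_z)$ therefore gives

$$T(\pi_z,\pi_z)-T(\pi_{z'},\pi_z)\ge\frac{(\frac12\delta^4-\frac92\delta^5)\sqrt k}{2L}\ge\frac{\delta^{10}\sqrt k}{8(\tau+u)}.$$

Finally, $\tau^2\le3k+D^2/(ab)$, so

$$\frac{\tau+u}{\sqrt k}\le\frac2\delta\max\Big\{1,\sqrt{\frac{D}{ab\Lambda}}\Big\}.$$

The gap is therefore at least $\delta^{12}\min\{1,\sqrt{ab\Lambda/D}\}$. Since it is positive, the distributions $\pi_z$ are distinct, and they form the required code. ∎
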